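\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathcal T}
\newcommand{\Res}{\mathbf{Res}}
\newcommand{\Pl}{\mathbf{Plain}}
\newcommand{\Net}{\mathbf{Net}}
\newcommand{\one}{\mathbf 1}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1.}\ }

\begin{document}

\title[Optimal rates for fully convolutional networks]{Optimal Approximation Rates of Deep Narrow Fully Convolutional Networks, Uniformly in the Image Size}
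\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how fast fully convolutional networks converge with depth when their state is a single number per pixel and their kernels have two entries. If the target applies an $s$-H\"older function to a sliding window of $m$ pixels, then residual networks with one channel, and non-residual networks with two, reach an $L^p$ error of $O(L^{-2s/m})$ per pixel at depth $L$. One set of weights and one constant serve all image sizes and all input laws obeying a density bound. This holds for ReLU, sigmoid, tanh and other activations, and for ReLU we prove a matching lower bound. The rate follows from a simulation theorem: these networks execute any convolutional Boolean circuit with a bounded number of layers per gate, after a logarithmic preprocessing. In particular, they are as efficient as convolutional networks of arbitrary width, up to a polynomial.
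\end{abstract}
\maketitle

\section{Introduction}

A fully convolutional neural network (FCNN) \cite{long} applies the same local rule at every pixel. This has two consequences. The network commutes with shifts of its input, and one set of weights can be run on images of any size. An approximation theory of FCNNs should account for both. It should say how the error decays with depth, and the answer should depend on the complexity of the target and not on the number of pixels.

Li, Lin and Shen \cite{LLS} showed that very small layers already give universality. In their networks the state is one real number per pixel and the kernels have size $2$. With one channel and a residual connection, or with two ReLU channels and no residual connection, these networks are $L^p$-dense among the shift-equivariant mappings. After pooling they are dense among the shift-invariant functions. The image size is fixed in their theorem, and no bound on the depth is given. They ask for rates in terms of depth, for a description of the targets that can be approximated efficiently, and whether the non-residual result extends to sigmoid and tanh.

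We answer these three questions, with bounds that do not depend on the image size. The main obstacle is the lack of memory. The known rate-optimal constructions use spare neurons or channels to hold intermediate results. Here every coordinate of the state is occupied by the input, and weight sharing prevents us from reserving particular pixels as workspace.

Our approach treats the network as a distributed algorithm. The pixels first break the symmetry among themselves by comparing their values. They then take turns borrowing a neighbour as a stack, which lets each pixel convert its value into binary digits. From then on, a single real number can hold all pending inputs of a Boolean circuit, and each gate costs a bounded number of layers.

We obtain three results. First, the architectures of \cite{LLS} approximate local $s$-H\"older targets at the rate $L^{-2s/m}$, for ReLU-like and sigmoidal activations alike. If the kernel may point in either direction, the same network does so at every image size. Second, for ReLU this rate is optimal, and the $L^p$ norm cannot be replaced by the uniform norm. Third, the depth that these ReLU networks need for an arbitrary target is polynomially equivalent to the size of a convolutional Boolean circuit for it, and to the size of an unrestricted ReLU convolutional network for it.

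\section{Formulation and main results}

An \emph{image} is a bounded array $x=(x_i)_{i\in\Z^d}$, and shifts act by $(\T_kx)_i=x_{i+k}$. An image of size $\bm n=(n_1,\dots,n_d)$ with periodic boundary condition is identified with an $\bm n$-periodic array. It has $|\bm n|=n_1\cdots n_d$ distinct pixels. We always assume that every $n_j\ge2$.

A \emph{two-tap filter} is a map
\[
 \ell(z)=w_0z+w_1\T_ez+b,\qquad e\in\{\pm e_1,\dots,\pm e_d\},\quad w_0,w_1,b\in\R .
\]
With an activation $\sigma$ applied pixelwise, the hypothesis spaces are
\begin{align*}
 \Res_L&=\{\text{compositions of at most $L$ layers } z\mapsto z+v\,\sigma(\ell(z))\},\\
 \Pl_L&=\{\text{compositions of at most $L$ layers } z\mapsto v_1\sigma(\ell_1(z))+v_2\sigma(\ell_2(z))\}.
\end{align*}
The symbol $\Net_L$ stands for either of them, and biases count as weights. We write $\Net_L^+$ when only the \emph{forward} directions $e_1,\dots,e_d$ are used. The classes $\Res_L^+$ and $\Pl_L^+$ lie in the spaces $\mathbf{eqresCNN}_{1,\bm2}$ and $\mathbf{eqCNN}_{2,\bm2}$ of \cite{LLS}. Statements uniform in the size need both directions, since on a large image a forward network cannot see the pixel $i-e_1$ from $i$. Every two-tap filter is a special case of a centred $3\times\dots\times3$ convolution.

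\begin{definition}[Admissible Activation]
A continuous function $\sigma:\R\to\R$ is \emph{admissible} if it is twice differentiable at some point $t_*$ with $\sigma'(t_*)\ne0$, and it is either
\begin{itemize}
\item[-] \emph{ReLU-like}: $\sigma(t)/t$ tends to $0$ at $-\infty$ and to a finite nonzero limit at $+\infty$; or
\item[-] \emph{sigmoidal}: $\sigma$ has distinct finite limits at $-\infty$ and $+\infty$.
\end{itemize}
\end{definition}

Examples are ReLU, ELU, softplus, GELU, SiLU, sigmoid, tanh and arctan.

Fix $p\in[1,\infty)$ and $A\ge1$. Let $\mathcal M_A$ be the set of laws of $[0,1]$-valued images, of any size $\bm n$ or on all of $\Z^d$, under which any $k$ distinct pixels have a joint density bounded by $A^k$. It contains Lebesgue measure at every size. It also contains every random field in which the density of a pixel, given all the others, is at most $A$. For a shift-equivariant mapping $F$, put
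\[
 \|F\|_{p,A}=\sup_{\mu\in\mathcal M_A}\Big(\int|F(x)_0|^p\,d\mu(x)\Big)^{1/p}.
\]
Since $\mathcal M_A$ is closed under shifts, this controls every pixel at every size.

Let $\mathcal B^s$ be the unit H\"older ball on $[0,1]^m$. That is, with $r=\lceil s\rceil-1$, the derivatives of order at most $r$ are bounded by $1$, and those of order $r$ are $(s-r)$-H\"older with constant $1$. A window $W\subset\Z^d$ of $m$ pixels and a function $f\in\mathcal B^s$ define the equivariant mapping
\[
 F_f(x)_i=f\big((x_{i+k})_{k\in W}\big).
\]

\begin{theorem}[Optimal Rate]\label{thm:rate}
Let $\sigma$ be admissible, $s>0$ and $L\ge1$.
\begin{enumerate}
\item For every $f\in\mathcal B^s$ there is $\Phi\in\Net_L$ with
\[
 \|\Phi-F_f\|_{p,A}\le C\,L^{-2s/m},\qquad C=C(\sigma,s,W,d,p,A).
\]
For residual ReLU networks, the weights can be bounded by $(2L)^C$.
\item Fix a size $\bm n$, put $m=|\bm n|$, and let $g$ be sum or max pooling. For every shift-invariant $F\in\mathcal B^s$ there is $\Phi\in\Net_L^+$ with
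\[
 \|g\circ\Phi-F\|_{L^p([0,1]^{\bm n})}\le C_{\bm n}L^{-2s/m}.
\]
The same holds without $g$ for equivariant mappings with components in $\mathcal B^s$.
\item For $\sigma=\relu$ both rates are optimal. In the setting of (2), and in the setting of (1) at any single size at which the pixels of $W$ are distinct, the worst-case error for Lebesgue measure is at least $c_{\bm n}L^{-2s/m}$.
\end{enumerate}
\end{theorem}

The lower bound applies to every ReLU architecture with $O(L)$ weights and operations, convolutional or not. So restricting the state to one number per pixel costs only a constant factor. Smooth invariant functions are dense among invariant $L^p$ functions, so part (2) also shows that two non-residual channels are universal for sigmoid and tanh.

\subsection{Comparison with previous work}

The closest result is the density theorem of \cite{LLS}, which refines the full-size kernel result of \cite{LLS2}. We know of no earlier rate for these architectures. The other related results fall into three groups.
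\begin{itemize}
\item[-] \emph{Fully connected networks.} The rate $L^{-2s/m}$ is due to Yarotsky \cite{yar} for $s\le1$, and to \cite{yz,lsyz,siegel,nagler} in general. The width there is at least of order $m$. Sliding such a network across the image gives a bound independent of the size, but it needs that many state channels. For width $m+1$, the rate $L^{-1/m}$ on $W^{1,p}$ is proved in \cite{hz}. Residual networks with one neuron per layer are universal by \cite{lj}.
\item[-] \emph{Rates for convolutional networks.} The transfer theorem of \cite{pv} uses full-size kernels and one channel for each neuron. The networks of \cite{os} use several state channels, zero padding and a fully connected output. Rates for other equivariant models appear in \cite{shlsd}.
\item[-] \emph{Narrow convolutional networks.} The density theorems of \cite{hk,ct} concern a fixed grid and rely on zero padding, which removes the shift symmetry. The width-for-depth exchange in \cite{stier} has constants independent of the resolution, and uses extra channels to carry the input and the partial sums.
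\end{itemize}

Several of our tools are known. Stacks stored in real numbers come from \cite{ss}, bit extraction from \cite{bmm}, and packing a wide layer into the digits of one neuron from \cite{vys}. The reductions between activations follow \cite{kl,zlz}. Breaking symmetry by colouring is standard in distributed computing \cite{cv}. A different link between residual networks and circuit size, through weight norms, is studied in \cite{jacot}. What is new here is a way to digitize the input, and then run a circuit in linear depth, with shared weights and no spare coordinate.

\subsection{Simulation of convolutional circuits}

Let $\beta_k(t)$ be the $k$-th binary digit of $t\in[0,1]$. Dyadic rationals get their terminating expansion, except that $1=0.111\dots$

\begin{definition}[Convolutional Circuit]
A circuit of \emph{size} $S$ and \emph{precision} $B$, with $1\le B\le S$, is a list of $\{0,1\}$-valued images $\xi_1,\dots,\xi_S$, called wires, that depend on an input $x\in[0,1]^{\Z^d}$. For $k\le B$, $(\xi_k)_i=\beta_k(x_i)$. Each later wire is produced by one of three gates:
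\begin{enumerate}
\item a Boolean function of two earlier wires, applied pixelwise;
\item the sum of any number of earlier wires, provided that for every input at most one of them equals $1$ at each pixel (an \emph{exclusive sum});
\item the shift $\T_e$ of an earlier wire, with $e\in\{\pm e_1,\dots,\pm e_d\}$.
\end{enumerate}
The output is $\Gamma(x)=\sum_k\alpha_k\xi_k$ with real $\alpha_k$. We call $\Lambda=1+\sum_k|\alpha_k|$ the \emph{norm} of the circuit.
\end{definition}

Any stride-one convolutional network evaluated in finite precision is such a circuit, whatever its width, kernels, activations and skip connections. The size is then the number of bit operations per pixel.

\begin{theorem}[Simulation]\label{thm:sim}
Let $\sigma$ be admissible, let $\Gamma$ be a circuit of size $S$, precision $B$ and norm $\Lambda$, and let $0<\varepsilon\le1/2$. The constant $C$ below depends only on $\sigma,d,p,A$.
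\begin{enumerate}
\item There is $\Phi\in\Net_L$ with $\|\Phi-\Gamma\|_{p,A}\le\varepsilon$ and
\[
 L\le C\big(S+\log(\Lambda/\varepsilon)\big).
\]
For residual ReLU networks, the weights can be bounded by $(2^BS\Lambda/\varepsilon)^C$.
\item For an arbitrary shift-invariant law $\mu$ on $[0,1]^{\Z^d}$, there is $\Phi\in\Net_L$ with $\|(\Phi-\Gamma)_0\|_{L^p(\mu)}\le\varepsilon$ and $L\le C(S+2^B)$.
\item If all shift gates are forward and the size $\bm n$ is fixed, there is $\Phi\in\Net_L^+$ with $\|\Phi-\Gamma\|_{L^p([0,1]^{\bm n})}\le\varepsilon$ and $L\le C_{\bm n}(S+\log(\Lambda/\varepsilon))$.
\end{enumerate}
\end{theorem}

This identifies the targets that can be approximated efficiently. A \emph{general ReLU CNN of size $P$} is a list of at most $P$ real images. Each is obtained by applying ReLU or the identity to a bias plus a linear combination of shifts $\T_k$, $k\in\{-1,0,1\}^d$, of the input and of earlier images. The last image is the output. There are at most $P$ nonzero weights, each of magnitude at most $2^P$.

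For a measurable equivariant $F$, consider the least $k$ such that $F$ is within $\varepsilon$, in $\|\cdot\|_{p,A}$, of
\begin{itemize}
\item[-] a ReLU network in $\Res_k$ with weights bounded by $2^k$;
\item[-] a general ReLU CNN of size $k$;
\item[-] a circuit of size at most $k$ and norm at most $2^k$.
\end{itemize}
Denote these three numbers by $L_F(\varepsilon)$, $P_F(\varepsilon)$ and $S_F(\varepsilon)$.

\begin{corollary}[Efficiently Approximable Targets]\label{cor:equiv}
For every $F$ and $0<\varepsilon\le1/2$,
\[
 P_F(\varepsilon)\le CL_F(\varepsilon),\quad
 S_F(2\varepsilon)\le C\big(P_F(\varepsilon)+\log\tfrac1\varepsilon\big)^5,\quad
 L_F(2\varepsilon)\le C\big(S_F(\varepsilon)+\log\tfrac1\varepsilon\big).
\]
Hence, if one of the three is polynomially bounded in $1/\varepsilon$, or in $\log(1/\varepsilon)$, then so are the other two.
\end{corollary}

\begin{proof}
The first inequality is immediate, and the third is Theorem~\ref{thm:sim}(1). For the second, take a general CNN of size $P$. Its intermediate values are bounded by $2^{CP^2}$, and an error made anywhere is amplified by at most such a factor. Fixed-point arithmetic with $b=C(P^2+\log(1/\varepsilon))$ digits therefore reproduces the output within $\varepsilon$ on every input. This takes $O(P)$ additions, multiplications, sign tests and shifts of $b$-digit numbers, each of which needs $O(b^2)$ gates. The resulting circuit has norm at most $2^{Cb}$.
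\end{proof}

\subsection{From circuits to rates}

We now deduce the upper bounds of Theorem~\ref{thm:rate} from Theorem~\ref{thm:sim}. The next lemma combines two classical ideas: multiscale coding of smooth functions (see \cite{kt,siegel}), and the square-root cost of a lookup table when the fan-in is unbounded (see \cite{dancik}).

\begin{lemma}\label{lem:holder}
Let $f\in\mathcal B^s$ and $J\ge1$. There is a circuit $\Gamma$ of precision $B=\lceil J\max(s,1)\rceil$, size at most $C2^{Jm/2}$ and norm at most $C$, such that $|\Gamma-F_f|\le C2^{-Js}$ everywhere. Here $C=C(s,W)$. If $W$ has nonnegative coordinates, all shift gates are forward.
\end{lemma}

\begin{proof}
\step1 Any Boolean function $\phi$ of $k$ wires can be computed with $O(2^{k/2})$ gates. Split the wires into two halves. Two trees of AND gates produce the indicators $\pi_a$ and $\pi'_b$ of all assignments $a$ and $b$ of the halves. Then
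\[
 \phi=\sum_b\pi'_b\cdot\Big(\sum_{a:\,\phi(a,b)=1}\pi_a\Big),
\]
and all these sums are exclusive.

\step2 We build functions $f_j$ that are polynomials of degree at most $r$ on each half-open dyadic cube of side $2^{-j}$, starting from $f_{-1}=0$. On such a cube $\square$, let $\zeta\in[0,1)^m$ be the rescaled coordinate. Let $q_\square$ be a Taylor polynomial with $|f-q_\square|\le C_02^{-js}$ on $\square$. Expand $2^{js}(q_\square-f_{j-1})$ in the monomials $\zeta^\nu$, round its coefficients to the nearest integers $c_{\square,\nu}$, and set
\begin{equation}\label{eq:multi}
 f_j=f_{j-1}+2^{-js}\sum_{|\nu|\le r}c_{\square,\nu}\,\zeta^\nu\quad\text{on }\square .
\end{equation}
Then $|f-f_j|\le C_12^{-js}$, where $C_1$ is $C_0$ plus the number of monomials. It follows that $2^{js}|q_\square-f_{j-1}|\le C$ on $\square$; for $j=0$ we use $|f|\le1$. By the equivalence of norms on polynomials, $|c_{\square,\nu}|\le C_2$ with $C_2$ independent of $j$.

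\step3 With $O(B)$ shift gates, bring the digits of the window $y=(x_{i+k})_{k\in W}$ to the pixel $i$. Let $\tilde y$ be the truncation of $y$ to $B$ digits. Then
\[
 |f(y)-f_J(\tilde y)|\le C2^{-B\min(s,1)}+C_12^{-Js}\le C2^{-Js},
\]
so it suffices to output $f_J(\tilde y)$.

The cube of level $j$ containing $\tilde y$ is determined by $jm$ digits. Write $c_{\square,\nu}=\sum_{|c|\le C_2}c\,\one[c_{\square,\nu}=c]$. By Step 1, these indicators cost $O(2^{jm/2})$ gates. Each coordinate of $\zeta$ has the form $\sum_{k=j+1}^B2^{j-k}\beta_k(y_l)$. Expanding \eqref{eq:multi} thus writes $f_J(\tilde y)$ as a linear combination of $O(JB^r)$ products, each of one indicator and at most $r$ digits. The coefficients have total absolute value at most $C\sum_j2^{-js}$. The number of gates is
$O(B+JB^r+\sum_{j\le J}2^{jm/2})=O(2^{Jm/2})$.
\end{proof}

\begin{proof}[Proof of the first two parts of Theorem~\ref{thm:rate}]
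Apply Theorem~\ref{thm:sim}(1) to the circuit of Lemma~\ref{lem:holder}, with $\varepsilon=2^{-Js-1}$. This gives error $C2^{-Js}$ at depth $C'2^{Jm/2}$. Take the largest $J\ge1$ with $C'2^{Jm/2}\le L$. If there is none, $L$ is bounded and the identity or the zero network suffices. The numbers $2^B$, $S$ and $1/\varepsilon$ are polynomial in $L$, which gives the bound on the weights. This proves (1).

For (2), take $W=\prod_j\{0,\dots,n_j-1\}$ and use Theorem~\ref{thm:sim}(3) instead. At size $\bm n$, an equivariant mapping equals $F_f$, where $f$ is its component at the origin. If $F$ is invariant, take $f=F/g(\one)$. Then $F_f(x)$ is the constant image with value $f(x)$, so $g\circ F_f=F$. The claim follows because $g$ is Lipschitz.
\end{proof}

\begin{remark}
Suppose that $m\ge2\max(s,1)$. Then $2^B\le2\cdot2^{Jm/2}$, and Theorem~\ref{thm:sim}(2) gives the rate $CL^{-2s/m}$ for \emph{every} shift-invariant law, including laws with atoms or flat regions. The network then depends on the law, but $C$ does not.
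\end{remark}

\section{Sufficiency Results}

This section proves Theorem~\ref{thm:sim}. We first build two elementary maps and assemble them into a small instruction set. We then write one program that digitizes the input and another that evaluates the circuit. Finally we estimate the probability that the first program fails.

\begin{definition}[Cost]
Let $E$ be a bounded set of images. A mapping $\Psi$ has \emph{cost $L$ on $E$} if it is a limit of networks in $\Res_L$, uniformly over $E$ and over all pixels.
\end{definition}

A uniform limit of mappings of cost $L$ has cost $L$. Costs also add under composition. To see this, choose the outer network first. It is uniformly continuous on bounded sets, so we can then choose the inner network accurately enough.

\subsection{Reductions and elementary maps}\label{sec:elem}

Put
\begin{equation}\label{eq:chi}
 \chi_h(t)=\frac{\sigma(t_*+ht)-\sigma(t_*)}{h\,\sigma'(t_*)},\qquad\text{so that}\quad|\chi_h(t)-t|\le Cht^2\ \text{ for }|ht|\le1 .
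\end{equation}
Adding a constant is one residual layer. The map $z\mapsto\lambda z+c$ is the limit of $z+\chi_h((\lambda-1)z)+c$ as $h\to0$, so it has cost $2$. For ReLU with $t_*=1$, this is exact once $h|(\lambda-1)z|\le1$.

Two reductions follow. First, the non-residual layer
\[
 z\mapsto\frac{\sigma(t_*+hz)}{h\,\sigma'(t_*)}+v\,\sigma(\ell(z))
\]
equals $z+v\sigma(\ell(z))+c_h+O(h)$ for a constant $c_h$. The non-residual layer $y\mapsto\chi_{h'}(y-c_h)$ removes this constant, up to $O(h')$. So on bounded sets every network in $\Res_L$ is a uniform limit of networks in $\Pl_{2L}$, and it suffices to treat residual networks.

Second, if $\sigma$ is ReLU-like with slope $a$ at $+\infty$, then $\sigma(Mt)/(Ma)\to\relu(t)$ locally uniformly as $M\to\infty$. So it suffices to treat two cases: $\sigma=\relu$, and $\sigma$ sigmoidal. Neither reduction introduces a new direction $e$.

In the sigmoidal case, a rescaling of $\sigma(M\ell(z))$ with $M\to\infty$ shows that
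\begin{equation}\label{eq:heav}
 z\mapsto z+v\,\one[\ell(z)>0]\quad\text{has cost $2$ wherever $|\ell(z)|$ is bounded away from $0$.}
\end{equation}

\begin{lemma}[Pointwise Maps]\label{lem:point}
Let $K\ge2$, and let $I_1<\dots<I_k$ be closed intervals in $[-K,K]$ at mutual distance at least $1/K$. Let $\psi(t)=\lambda_jt+c_j$ on $I_j$, where $0\le\lambda_j\le K$ and $|c_j|\le K$. The sets $\psi(I_j)$ may overlap. Then applying $\psi$ to every pixel has cost $C_k$ on images with values in $\bigcup_jI_j$. If all $\lambda_j=1$, it has cost $Ck$. For ReLU the representation is exact, with weights at most $K^{C_k}$.
\end{lemma}

\begin{proof}
\step1 We realize a \emph{jump} $t\mapsto t+v\one[t>0]$ on $\{\gamma\le|t|\le H\}$ at bounded cost. The threshold can be moved by changing the biases. The sigmoidal case is \eqref{eq:heav}.

For ReLU and $v\ge0$, put $\kappa=v/\gamma$ and apply
\[
 y=t+\kappa\sigma(t),\qquad y\mapsto y-\tfrac{\kappa}{1+\kappa}\,\sigma\big(y-(1+\kappa)\gamma\big).
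\]
This fixes $t\le0$ and sends $t\ge\gamma$ to $t+v$. Next put $\kappa=H/\gamma$ and consider
\[
 y=t-(1+\kappa)\sigma(t),\qquad y\mapsto y+(1+\kappa^{-1})\,\sigma(-y-H).
\]
This fixes $[-H,0]$ and sends every $t\ge\gamma$ to $t-H-\gamma$. For $v<0$, enlarge $H$ so that $H\ge|v|$, jump by $v+H+\gamma$, and then apply the second pair of layers.

\step2 Suppose that all $\lambda_j=1$, and put $V=8K$. With $k-1$ jumps, move each $I_j$ to $I_j+(j-1)V$. Then, for $j=k,k-1,\dots,2$, jump by $c_j-c_{j-1}-V$ at the threshold $(j-\frac32)V$. Just before this jump, an interval with index $l\ge j$ sits at $I_l+(j-1)V+c_l-c_j$, and one with $l<j$ sits at $I_l+(l-1)V$. So the threshold separates the two groups with margin at least $K$. At the end $I_l$ sits at $I_l+c_l-c_1$, and we add $c_1$.

\step3 Consider the map that fixes $[-H,-1]$ and multiplies $[0,H]$ by $\lambda$. For ReLU it is $t+(\lambda-1)\sigma(t)$. For sigmoidal $\sigma$, jump by $V$ at $-1/2$ and then apply $y\mapsto y+(\lambda-1)\chi_h(y-V)$. A point $t\ge0$ goes to $\lambda t+V+O(h)$. A point $t\le-1$ goes to $t+(\lambda-1)\chi_h(-\infty)+o(1)$ as $V\to\infty$. Fix $h$ small and then $V$ large. The two groups are far apart, so Step 2 removes both additive constants. Hence this map has bounded cost.

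Now treat $j=1,\dots,k$ in turn. By Step 2, move the $j$-th interval so that it starts at $0$, and move the others to the left of $-1$ with unit gaps between them. Then multiply the $j$-th interval by $\lambda_j$. A last use of Step 2 puts all the intervals in place. For ReLU, every weight used is polynomial in $K$.
\end{proof}

\begin{lemma}[Edge Detection]\label{lem:edge}
Consider images whose pixels are low (in $[0,1]$) or high (in $[3,4]$), and fix a direction $e$. The mapping that adds $2$ at every high pixel $i$ for which $i+e$ is low has cost $2$. For ReLU it is exact.
\end{lemma}

\begin{proof}
The difference $D_i=z_i-z_{i+e}$ is at least $2$ at these pixels, and at most $1$ elsewhere. This settles the sigmoidal case by \eqref{eq:heav}. For ReLU, apply
\[
 y=z+2\sigma(z-\T_ez-1),\qquad y\mapsto y-\tfrac23\,\sigma(y-\T_ey-4).
\]
If $D_i\le1$, then $y_i=z_i$ and $y_{i+e}\ge z_{i+e}$, so neither layer moves $z_i$. If $D_i\ge2$, then the low pixel $i+e$ is unchanged and $y_i-y_{i+e}-4=3(D_i-2)$. The result is $z_i+2(D_i-1)-2(D_i-2)=z_i+2$.
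\end{proof}

\subsection{An instruction set}

From now on a pixel value is read as
\[
 z_i=4q_i+u_i,\qquad q_i\in\{0,\dots,Q-1\},\quad u_i\in[0,1].
\]
We call $q_i$ the \emph{tag} and $u_i$ the \emph{register}. The number $Q$ is an absolute constant, so a tag holds a bounded number of bits. There are two instructions, each executed by all pixels at once.
\begin{itemize}
\item[-] \emph{Local step.} For each tag, the registers are known to lie in at most four closed intervals, with gaps at least $\gamma$. Depending on its tag and its interval, a pixel takes a new tag and sets $u\leftarrow\lambda u+c$, where $0\le\lambda\le8$ and $|c|\le8$.
\item[-] \emph{Message.} Given a direction $e$ and a set $X$ of tags, the pixel $i$ takes a new tag that depends on $q_i$ and on whether $q_{i+e}\in X$. Registers are unchanged.
\end{itemize}

\begin{lemma}\label{lem:instr}
Each instruction has bounded cost. For ReLU it is exact, with weights at most $(2/\gamma)^C$.
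\end{lemma}

\begin{proof}
A local step is a case of Lemma~\ref{lem:point}.

For a message, use Lemma~\ref{lem:point} to map the intervals $[4q,4q+1]$ increasingly and affinely onto disjoint intervals, inside $[3,4]$ if $q\in X$ and inside $[0,1]$ otherwise. Lemma~\ref{lem:edge} then moves exactly the pixels with $q_i\in X$ and $q_{i+e}\notin X$ to new intervals in $[5,6]$.

Rearrange the intervals again, keeping them disjoint. This time put those belonging to tags in $X$ inside $[0,1]$, and the others inside $[3,4]$. Lemma~\ref{lem:edge} now singles out the pixels with $q_i\notin X$ and $q_{i+e}\in X$.

At this point there are at most $2Q$ disjoint intervals. The interval containing a pixel determines $q_i$ and whether $q_{i+e}\in X$. The position within it is an increasing affine function of $u_i$. One more use of Lemma~\ref{lem:point} writes the new tag and restores the register.
\end{proof}

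\subsection{Digitizing the input}

Fix $R\ge3$ and $0<\gamma\le1/16$.

\begin{definition}[Good Image]
An image $x\in[0,1]^{\Z^d}$ is \emph{good} if for every $i$:
\begin{itemize}
\item[(a)] $x_i$ is at distance at least $\gamma$ from $2^{-B}\Z$;
\item[(b)] $|x_i-x_{i+e_1}|\ge\gamma$;
\item[(c)] the sequence $x_i,x_{i+e_1},\dots,x_{i+(R-1)e_1}$ is not strictly monotone.
\end{itemize}
\end{definition}

We call $i+e_1$ the right neighbour of $i$, and put $\theta_i=\one[x_i>x_{i+e_1}]$. On a good image, every run of equal values of $\theta$ along $e_1$ has length less than $R$. The first task is to record $\theta$ in the tags without damaging $x$.

\begin{lemma}[Comparison]\label{lem:comp}
The mapping $x\mapsto4\theta+x$ has cost $CR$ on good images. For ReLU it is exact, with weights at most $(2/\gamma)^C$.
\end{lemma}

\begin{proof}
The sigmoidal case is \eqref{eq:heav}. For ReLU, put $M=2/\gamma$, $\kappa=M/(M+1)\ge2/3$ and $V=2M+24$. The layer $y=x+M\sigma(x-\T_{e_1}x)$ fixes the pixels with $\theta_i=0$ and sends the others into $[2,M+1]$. By Lemma~\ref{lem:point}, add $V$ to the latter.

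Call a pixel \emph{settled} if it holds $4\theta_i+x_i\in[0,5]$. Call it \emph{pending} if $\theta_i=1$ and it holds $y_i+V\in[V+2,V+M+1]$. Initially the settled pixels are those with $\theta_i=0$. We settle the others in rounds. A round begins with the layer
\[
 z\mapsto z-\kappa\,\sigma(z-\T_{e_1}z-V/2).
\]
It moves exactly the pending pixels whose right neighbour is settled. Since $(1-\kappa)y_i=x_i-\kappa x_{i+e_1}$, such a pixel receives the value
\[
 x_i+c,\qquad c=(1-\kappa/2)V+4\kappa\,\theta_{i+e_1}.
\]
Here $\theta_{i+e_1}=0$ in the first round and $\theta_{i+e_1}=1$ in all later rounds, so $c$ depends only on the round. Moreover $V/2\le c\le2V/3+4$. Thus $[c,c+1]$ is at distance at least $1$ from the settled and pending ranges. By Lemma~\ref{lem:point}, we translate it to $[4,5]$ and leave those two ranges fixed. This settles the pixels that moved. After $R$ rounds, all pixels are settled.
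\end{proof}

\begin{proposition}[Digitization]\label{prop:digit}
The mapping that replaces every $x_i$ by $\sum_{k\le B}8^{-k}\beta_k(x_i)$ has cost $C(B+R)$ on good images. For ReLU it is exact, with weights at most $(2/\gamma)^C$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:comp}, we may start with tag $\theta_i$ and register $x_i$. By Lemma~\ref{lem:instr}, it suffices to give a program of $O(B+R)$ instructions.

\step1 We colour the pixels. Add a tag bit $\pi_i$, initially $0$. Using messages, perform the following update $R$ times:
\[
 \pi_i\leftarrow\begin{cases}0&\text{if }\theta_{i+e_1}\ne\theta_i,\\1-\pi_{i+e_1}&\text{otherwise.}\end{cases}
\]
By induction, after $k$ updates $\pi_i$ is the parity of the distance from $i$ to the right end of its run, whenever this distance is at most $k$. So in the end the \emph{colour} $(\theta_i,\pi_i)$ of every pixel differs from that of its right neighbour.

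\step2 We treat the four colours in turn. The pixels of the current colour are \emph{workers}, and their right neighbours are \emph{helpers}. One message tells the helpers their role. No pixel has both roles, and each helper has exactly one worker. All other pixels stay idle. The following is repeated for $k=1,\dots,B$.
\begin{enumerate}
\item Each worker stores $\beta=\one[u>1/2]$ in its tag and sets $u\leftarrow2u-\beta$.
\item Its helper reads $\beta$ by a message and sets its own register to $(u+2\beta)/3$.
\end{enumerate}
At the start of round $k$, the worker's register is the fractional part of $2^{k-1}x_i$. By (a), it is at distance at least $\gamma$ from $1/2$. So the first operation is a valid local step, and $\beta=\beta_k(x_i)$.

\step3 Each worker now sets $u\leftarrow0$. The following is repeated for $k=B,\dots,1$.
\begin{enumerate}
\item Each helper stores $\beta=\one[u>1/2]$ in its tag and sets $u\leftarrow3u-2\beta$.
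\item Its worker reads $\beta$ by a message and adds $8^{-k}\beta$ to its own register.
\end{enumerate}
The first operation undoes the helper's operation in round $k$ of Step 2. It is valid because the helper's register lies in $[0,\frac13]\cup[\frac23,1]$, and it returns $\beta=\beta_k(x_i)$.

At the end every worker holds the required value, and every other register is exactly what it was before Step 2. We can therefore pass to the next colour. After the last colour, we reset all tags to $0$.
\end{proof}

\subsection{Evaluating the circuit}

A local step can read only the leading digit of a register. However, it can \emph{write} to any number of digits at once, by adding a constant. We therefore give each gate one base-$8$ digit, in the order of evaluation. When a wire has been computed, it is added in a single step to the digits of all the gates that use it.

\begin{proposition}[Evaluation]\label{prop:eval}
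Suppose that $\sum_k|\alpha_k|\le1$. The mapping $\sum_{k\le B}8^{-k}\xi_k\mapsto\Gamma(x)$ has cost $CS$. For ReLU it is exact, with bounded weights.
\end{proposition}

\begin{proof}
Attach to each wire $\xi_l$ an \emph{argument} $y_l$ with values in $\{0,1,2,3\}$, as follows.
\begin{itemize}
\item[-] For $l\le B$, put $y_l=\xi_l$.
\item[-] For a Boolean function of $\xi_a$ and $\xi_b$, put $y_l=\xi_a+2\xi_b$.
\item[-] For an exclusive sum, $y_l$ is that sum.
\item[-] For a shift of $\xi_a$, put $y_l=\xi_a$.
\end{itemize}
Thus $y_l=\sum_{j<l}a_{lj}\xi_j$ with $a_{lj}\ge0$ for $B<l\le S$. Put $a_{lj}=0$ for $l\le B$. Finally, put $y_{S+1}=1+\sum_j\alpha_j\xi_j$ and $a_{S+1,j}=\alpha_j$.

Let $y_l^{(k)}=y_l-\sum_{k\le j<l}a_{lj}\xi_j$ be the part of $y_l$ available before the wire $k$ is computed. All these numbers lie in $[0,3]$, and $y_k^{(k)}=y_k$. We arrange that before stage $k$ the register is
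\begin{equation}\label{eq:inv}
 u=\sum_{l=k}^{S+1}8^{\,k-1-l}\,y_l^{(k)} .
\end{equation}
For $k=1$, this holds after adding $8^{-S-1}$ to the input.

By \eqref{eq:inv}, $8u\in[y_k,y_k+\frac37]$. So $u$ lies in one of four intervals with gaps $1/14$. A local step moves $y_k$ to the tag and sets $u\leftarrow8u-y_k$. The value $\xi_k$ is now a function of the tag, or, for a shift gate, of a neighbour's tag. After at most one message, a second local step performs
\[
 u\leftarrow u+\xi_k\sum_{l>k}8^{\,k-l}a_{lk}.
\]
This gives \eqref{eq:inv} for $k+1$. After stage $S$ we have $u=(1+\Gamma(x))/8$. Reset the tags to $0$ and apply $z\mapsto8z-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sim}}

Replace $\Gamma$ by $\Gamma/\Lambda$ and $\varepsilon$ by $\varepsilon/\Lambda$, and multiply the output by $\Lambda$ at the end. We may thus assume that $\sum_k|\alpha_k|\le1$, and hence $|\Gamma|\le1$. It also suffices to reach the error $C\varepsilon$.

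\begin{proof}[Proof of the first part]
\step1 Let $\gamma=2^{-B-R}$, with $R\ge3$ to be chosen. By Propositions~\ref{prop:digit} and~\ref{prop:eval}, there is $\Phi_0\in\Res_N$ with $S\le N\le C(S+R)$ such that $|\Phi_0-\Gamma|\le\varepsilon$ on good images. The values $\Phi_0(x)_0$ and $\Gamma(x)_0$ depend only on the pixels in the box $\Omega=[-N,N]^d$.

Call $x$ \emph{locally good} if (a)--(c) hold whenever all the pixels involved lie in $\Omega$. In that case, extend $x|_\Omega$ to $\Z^d$ by repeated reflection in the faces of $\Omega$, without duplicating the boundary pixels. Conditions (a) and (b) persist. So does (c), because $R$ consecutive pixels either copy $R$ consecutive pixels of $\Omega$, possibly reversed, or contain two equal values. The extension is therefore good. Hence $|\Phi_0(x)_0-\Gamma(x)_0|\le\varepsilon$ for every locally good $x$.

\step2 Let $\mu\in\mathcal M_A$ and fix a site. Condition (a) fails there with probability at most $A2^{B+1}\gamma$. Condition (b) involves two distinct pixels, since $n_1\ge2$, so it fails with probability at most $2A^2\gamma$. Condition (c) cannot fail if two of its $R$ pixels coincide by periodicity. Otherwise it fails with probability at most $2A^R/R!\le2e^{2A}2^{-R}$. By a union bound over $\Omega$,
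\[
 \mu(x\text{ is not locally good})\le C(S+R)^d\,2^{-R}\le\varepsilon^{2p}
\]
if $R=\lceil C'\log(S/\varepsilon)\rceil$. This choice depends neither on $\mu$ nor on the image size.

\step3 It remains to bound the output on the exceptional set. We use a pointwise map $\chi$ with
\[
 |\chi(t)-t|\le C\varepsilon\ \text{ for }|t|\le2,\qquad|\chi|\le C/\varepsilon\ \text{ on }\R .
\]
For ReLU, let $\chi$ be the clipping to $[-2,2]$, which is two residual layers. For sigmoidal $\sigma$, take $\chi=\chi_\varepsilon$ from \eqref{eq:chi}. Scaling by $\eta$ and then applying $y\mapsto y+\chi_\varepsilon(y/\eta)$ gives $\eta t+\chi_\varepsilon(t)$. Letting $\eta\to0$ shows that $\chi$ has cost $4$ on every bounded set, in particular on the range of $\Phi_0$ over $[0,1]^{\Z^d}$.

Let $\Phi$ be $\Phi_0$ followed by a network within $\varepsilon$ of $\chi$ on this range. Its error at the origin is at most $C\varepsilon$ on locally good images and at most $C/\varepsilon$ on all others. Therefore
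\[
 \|\Phi-\Gamma\|_{p,A}\le C\varepsilon+C\varepsilon^{-1}\cdot\varepsilon^2\le C\varepsilon .
\]
The depth is at most $C(S+\log(1/\varepsilon))$. For ReLU, the weights are at most $(2/\gamma)^C\le(2^BS/\varepsilon)^{C}$, after enlarging $C$.
\end{proof}

\begin{proof}[Proof of the second part]
For $\gamma<2^{-B}$, let $D_\gamma$ be $[0,1]$ with the intervals $(j2^{-B}-\gamma,j2^{-B})$, $0<j<2^B$, removed. It consists of $2^B$ closed intervals, and $c(t)=\sum_{k\le B}8^{-k}\beta_k(t)$ is constant on each. By Lemma~\ref{lem:point}, the map $t\mapsto t+Mc(t)$ has cost $C2^B$ on $D_\gamma$. Dividing by $M$ and letting $M\to\infty$ shows the same for $c$.

By Proposition~\ref{prop:eval}, $\Gamma$ has cost $N=C(S+2^B)$ on $D_\gamma^{\Z^d}$, and $N$ does not depend on $\gamma$. Any pattern on $[-N,N]^d$ with values in $D_\gamma$ extends by zero to such an image. The removed intervals decrease to the empty set as $\gamma\to0$. So for small $\gamma$, the $\mu$-probability that some pixel of this box lies outside $D_\gamma$ is at most $\varepsilon^{2p}$. Conclude as in Step 3.
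\end{proof}

\begin{proof}[Proof of the third part]
When all shift gates are forward, a backward direction is used only in Proposition~\ref{prop:digit}, where a helper reads a bit from its worker. On images of size $\bm n$ we have $\T_{-e_1}=\T_{e_1}^{\,n_1-1}$. So this bit can be relayed by $n_1-1$ forward messages, using one more tag bit. Hence $\Gamma$ has cost $Cn_1(S+R)$ on good images of size $\bm n$, with forward filters only. By the estimates of Step 2, the other images of this size have Lebesgue measure at most $C|\bm n|2^{-R}$. Take $R=\lceil C_{\bm n}\log(1/\varepsilon)\rceil$ and conclude as in Step 3.
\end{proof}

\section{Sharpness Results}

Throughout this section $\sigma=\relu$.

\subsection{Sharpness of the rate}

We follow the VC-dimension method of \cite{yar,siegel}. We use a theorem of Goldberg and Jerrum \cite{gj}: if membership in a set described by $k$ real parameters can be decided with $t$ arithmetic operations and comparisons, then the family of these sets has VC-dimension $O(kt)$.

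At a fixed size $\bm n$, let $\mathcal H$ consist of the functions $x\mapsto\Phi(x)_0$, or of the functions $g\circ\Phi$, with $\Phi\in\Net_L$. Encode the depth and the directions as further real parameters. Then $k,t\le C_{\bm n}L$, so the sets $\{h>0\}$, $h\in\mathcal H$, have VC-dimension at most $V=C_{\bm n}L^2$. The proof uses nothing else about the architecture.

\begin{proof}[Proof of the third part of Theorem~\ref{thm:rate}]
It suffices to take $p=1$. Divide the cube $U=[\frac23,1]\times[0,\frac13]^{m-1}$ into $K=k^m$ equal cubes $U_j$, where $16V\le K\le CV$. Let $\phi_j$ be rescaled copies of one smooth bump, supported inside $U_j$ and equal to $1$ on the concentric cube $U_j'$ of half the side. For a small $c>0$ and all $\omega\in\{\pm1\}^K$,
\[
 f_\omega=ck^{-s}\sum_j\omega_j\phi_j\in\mathcal B^s .
\]
In the invariant case, replace $f_\omega$ by the sum of its shifts, decreasing $c$ if necessary. On $U$ the first pixel is the unique largest one. So the shifts of $U$ are disjoint, and the values on $U$ do not change.

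Suppose that each $f_\omega$ is within $\eta$ of some $h_\omega\in\mathcal H$ in $L^1$. Draw an image $x^1$ whose window is uniform in $U_1'$ and whose other pixels, if any, are independent and uniform in $[0,1]$. Let $x^j$ be the same image with its window translated to $U_j'$. Give $h_\omega$ the sign $+1$ where it is positive and $-1$ elsewhere. If its sign at $x^j$ differs from $\omega_j$, the error there is at least $ck^{-s}$. Since $K|U_j'|=6^{-m}$, the expected fraction of such indices $j$ is at most $6^m\eta k^s/c$.

Assume that this number is at most $1/32$. Average over $\omega$ and apply Markov's inequality. We find points $x^1,\dots,x^K$ at which at least half of the $\omega$ have at most $K/16$ wrong signs. By Sauer's lemma, $\mathcal H$ realizes at most $\sum_{j\le K/16}\binom Kj$ sign patterns on these points. Hence
\[
 2^{K-1}\le\Big(\sum_{j\le K/16}\binom Kj\Big)^2\le2^{0.68K},
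\]
which is false for $K\ge16$. So $\eta\ge c'k^{-s}\ge c''V^{-s/m}=c_{\bm n}L^{-2s/m}$.
\end{proof}

\begin{remark}\label{rem:large}
Large images can improve the rate in Theorem~\ref{thm:rate}(1) by at most a logarithm. In that setting the size enters the proof only through $V$. To bound $V$ uniformly, count activation patterns layer by layer, as in \cite{bmm}. Fix the directions and $K$ inputs. Once the earlier patterns are fixed, a layer has at most $2K(2L+1)^d$ relevant pre-activations. These are polynomials of degree at most $2L$ in $O(L)$ weights. By Warren's bound \cite{warren}, $M$ polynomials of degree $D$ in $k$ variables have at most $(CMD)^k$ sign patterns. Hence there are at most $(CKL^{d+1})^{CL^2}$ output patterns, and $V\le CL^2\log(2L)$. The worst-case error is thus at least $c\,(L^2\log(2L))^{-s/m}$, with $c$ independent of the size.
\end{remark}

\subsection{Sharpness of the choice of norm}

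The restriction $p<\infty$ cannot be removed. The obstruction is the ordering of extrema, an idea used for networks of width one in \cite{cai}.

\begin{proposition}
Let $f$ be the piecewise linear function with values $0,2,1,3$ at the points $t_k=k/3$, $k=0,\dots,3$, applied pixelwise. At every size and every depth, each $\Phi\in\Net_L$ has uniform error at least $1/2$.
\end{proposition}

\begin{proof}
On constant images, a layer acts as a piecewise linear function of one variable. A residual layer has at most two slopes. The consecutive slopes of a non-residual layer form a subsequence of $(0,a,a+b)$, $(a+b,b,0)$, $(a,0,b)$ or $(a,a+b,b)$. In every case the slope changes sign at most once.

Let $h_j$ be the composition of the first $j$ layers on constant images, and let $h$ be the whole network. Suppose that $|h-f|<1/2$ on $[0,1]$. Then the four values $h(t_k)$ are distinct, $h(t_0)\notin h([t_1,t_3])$, and $h(t_3)\notin h([t_0,t_2])$. Each $h_j$ has the same three properties, because $h$ factors through it. By the intermediate value theorem, $h_j(t_0)$ and $h_j(t_3)$ are the two extremes among the four values $h_j(t_k)$. So the first and last increments of this sequence have the same sign.

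If $(h_{j-1}(t_k))_k$ is monotone, the increments of $(h_j(t_k))_k$ change sign at most once. That sequence is then monotone too. By induction from $h_0(t)=t$, the sequence $(h(t_k))_k$ is monotone. This contradicts $h(t_0)<h(t_1)>h(t_2)$.
\end{proof}

\section{Conclusion}

Fully convolutional networks with one number per pixel and two-tap kernels execute any convolutional circuit in linear depth, up to an additive logarithm. They therefore reach the rate $L^{-2s/m}$ on local H\"older targets, with weights that do not depend on the image size, and for ReLU this rate is optimal. For the size measures of Corollary~\ref{cor:equiv}, additional channels and skip connections save at most a polynomial amount on any target.

These results concern expressive power and say nothing about training. As in other constructions with this rate, some weights carry on the order of $L$ binary digits.

Several questions remain. Our lower bounds and weight bounds are for ReLU only. On the infinite lattice alone, a logarithmic gap remains between Theorem~\ref{thm:rate} and Remark~\ref{rem:large}. Finally, Lemma~\ref{lem:point} uses layers that are not invertible, so it does not apply to the continuous-time networks of \cite{LLS}. Whether convolutional flows admit the same size-independent rate is open.

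\end{document}
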